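# The Worst-Case Winner's Curse of Separately Trained, Calibrated Models Decays at Best Logarithmically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decision pipelines fit one outcome model per treatment, give each individual the treatment with the highest prediction, and report those predictions as the value of the policy. Bastani, Bastani, and McLaughlin showed by example that this report can be far too optimistic. We determine how much better *any* such learning algorithm can do in a balanced randomized trial with $n$ observations on each of $K$ treatments and outcomes and predictions in $[0,1]$.

First, let $K\ge3$, and suppose that expected predictions are calibrated to within $\delta$ on every category of every covariate. Given about $\log n/\log K$ covariates with $K-1$ categories each, there is an instance in which no policy beats the status quo, yet the expected report exceeds it by $c\min\{1,\log K/\log n\}-2\delta$. A bound of order $1/\log n$ also holds for two treatments. Sample splitting lowers these bounds by at most the instability of the models.

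Second, for fixed $K$ the rate $1/\log n$ is attained, without any specification assumption, by a computationally expensive learner that averages models of geometrically growing size and slightly jitters its predictions. A jointly trained model attains a polynomial rate. Separate training therefore has an exponential worst-case cost in sample size.

## 1. Introduction

A common way to personalize decisions is to fit a separate outcome model for each treatment and then optimize against the predictions. Refugee matching is a prominent example. Bansak et al. (2018) fit one boosted-tree model per location, and the system recently tested in Switzerland fits one per canton (Bansak et al. 2026). In *model-based evaluation*, the fitted models also supply the estimate of what the optimized policy will achieve. We call this estimate the *promise*.

Optimization favors predictions that are too high, so the promise tends to exceed what is delivered. This is the winner's curse (Harrison and March 1984, Smith and Winkler 2006). Bastani et al. (2026) document how widespread model-based evaluation is, and they identify four arguments offered in its defense:

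- **J1:** the models are accurate, stable, and calibrated.
- **J2:** treatments were randomized.
- **J3:** the model family contains the truth.
- **J4:** optimization and evaluation use independent samples.

They show that these arguments are insufficient, using a least squares example, a ridge regression example, and simulations of three model classes.

Those results concern particular algorithms. A practitioner can still reply that a better learner, or more data, would make the problem negligible. We settle this question in the worst case for separately trained, calibrated models. With a fixed number of treatments and at least logarithmically many covariates, the smallest possible winner's curse is of order $1/\log n$. Reducing it to $\eta$ therefore takes $e^{\Theta(1/\eta)}$ observations. In the same trial, inverse probability weighting (IPW) reaches standard error $\eta$ with $O(1/\eta^2)$ observations per treatment.

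### 1.1. Our Contributions

**A lower bound for all algorithms.** Theorem 1 covers every separately trained learner that is calibrated on single-covariate categories. It needs no linearity, convexity, or continuity. For $K\ge3$ treatments and enough covariates with $K-1$ categories, it produces a false promise of at least $1/(16\lceil\log_{K-1}n\rceil)$, less twice the calibration error. This is a constant whenever $n$ is polynomial in $K$ and the calibration error is small.

Proposition 1 extends the bound to equal capacity constraints. For two treatments, Theorem 2 replaces calibration by a weaker requirement: the learner must fit outcomes that are determined by one binary covariate.

**A matching upper bound.** It is not obvious that a flexible, separately trained learner can make the worst-case curse vanish at all. Each model must avoid overprediction on a set of individuals selected by other models, which it never sees and which are as complex as it is.

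Theorem 3 constructs such a learner. For fixed $K$, with high probability, its promise exceeds the delivered value by at most $C/\log n$, simultaneously for all capacity constraints. It needs neither sample splitting nor a correct specification. It does use a small random jitter and an optimization step for which we have no efficient algorithm. Corollary 1 combines the two bounds into a minimax rate.

**The source of the difficulty.** Proposition 2 adapts a known argument to show that a jointly trained, calibrated model has polynomially small bias. The logarithmic rate is thus a cost of training the models separately.

### 1.2. Related Work

**The winner's curse.** The closest work is Bastani et al. (2026). Their regularization example uses a treatment whose assignment probability tends to zero. Our bounds hold in balanced trials and range over all calibrated separate learners. Other work corrects the estimate after optimization (Andrews et al. 2024, Gupta et al. 2024) or selects policies that IPW can evaluate precisely (Bastani et al. 2025). We study the uncorrected promise and optimize over the learner.

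**Separate outcome models.** Fitting one model per treatment is known as the T-learner (Künzel et al. 2019). Separate regularization can create spurious heterogeneity and slow the estimation of treatment effects (Künzel et al. 2019, Kennedy 2023). To our knowledge, no minimax rate for the resulting optimism was known.

**Calibration for decisions.** Zhao et al. (2021) recalibrate a vector-valued predictor, using polynomially many samples, so that it correctly values its own decisions. Their procedure uses all coordinates together. Building on multicalibration (Hébert-Johnson et al. 2018), Błasiok et al. (2024) show that size-penalized loss minimization leaves residuals nearly uncorrelated with small tests. Trevisan et al. (2009) prove a related regularity lemma. Our Lemma 3(a) and Proposition 2 use the argument of Błasiok et al.

Eaton et al. (2026) use the flattening of learning curves over geometrically growing sizes to prove that independent training runs agree. Their runs share a target function, whereas our models have different targets.

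**Proof ideas.** Our induction over random functions resembles Razborov's (1992) bound on submodular complexity measures. The link between order preservation and $L^1$ contraction is due to Crandall and Tartar (1980). The averaging in our upper bound was suggested by resolvents of accretive operators (Bénilan and Crandall 1991) and by commutator estimates in interpolation theory (Rochberg and Weiss 1983). We use none of these theorems directly.

## 2. Mathematical Formulation

There are treatments $t\in\{0,\dots,K-1\}$ and covariates $X\in\mathbb R^d$ with distribution $p$. For each treatment, a randomized trial supplies $n\ge2$ independent pairs $(X,Y)$, where $X\sim p$ and $Y\in[0,1]$ has conditional mean $Q_t(X)$. The samples are independent across treatments. We write $\mathbb E_X$ for an average over $p$, and we let $\|h\|_1=\mathbb E_X|h|$, $\langle g,h\rangle=\mathbb E_X[g^\top h]$, and $\|h\|^2=\langle h,h\rangle$.

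**Definition 1.** A *separate learner* produces, for each $t$, a function $f_t:\mathbb R^d\to[0,1]$ from the sample for treatment $t$ alone.

The algorithms may be randomized, may differ across treatments, and may know $p$. Any tuning for treatment $t$ must also use only its own sample.

A new individual receives the treatment
$$\hat T=\arg\max_t\{f_t(X)+\xi_t-\theta_t\}.$$
The *jitter* $\xi$ is drawn afresh for each individual and has mean zero given $X$ and the fitted models. The usual pipeline has $\xi=0$. The *prices* $\theta\in\mathbb R^K$ represent treatment costs or capacity constraints, and are zero unless stated otherwise.

Holding the fitted models fixed and averaging over the new individual, define
$$J^*=\mathbb E_{X,\xi}[Q_{\hat T}(X)],\qquad \hat J=\mathbb E_{X,\xi}[f_{\hat T}(X)+\xi_{\hat T}],\qquad \hat J_{\rm split}=\mathbb E_{X,\xi}[f'_{\hat T}(X)],$$
where $f'$ is an independent run of the learner on an independent dataset. These are the delivered value, the promise, and the sample-split promise. No policy delivers more than $J_{\max}=\mathbb E_X\max_tQ_t$.

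Let $\bar f_t(x)=\mathbb E f_t(x)$, where $\mathbb E$ includes the randomness of training. The *instability* of the models is $\sigma=\mathbb E\max_t|f_t(X)+\xi_t-\bar f_t(X)|$. Jensen's inequality and the identity $\mathbb E\hat J_{\rm split}=\mathbb E\bar f_{\hat T}(X)$ give
$$\mathbb E\hat J\ge\mathbb E_X\max_t\bar f_t,\qquad\qquad \mathbb E\hat J_{\rm split}\ge\mathbb E\hat J-\sigma.\tag{1}$$

A learner that always predicts zero is never optimistic, so some quality requirement is needed. For the lower bounds, $X$ is uniform on $[M]^d$, where $[M]=\{1,\dots,M\}$. For a function $A:[M]^d\to\{0,1\}$, let $G_t(A)$ denote $\bar f_t$ when the outcome under treatment $t$ is $Y=A(X)$. Because training is separate, $G_t(A)$ does not depend on the outcomes of other treatments.

**Definition 2.** A separate learner is *$\delta$-calibrated* if, for all $t$, $A$, $j\in[d]$, and $v\in[M]$,
$$\big|\mathbb E_X[G_t(A)-A\mid X_j=v]\big|\le\delta.$$

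For example, a location's predicted employment rate should be correct for each nationality, on average over training sets. Nothing is required on intersections of categories.

## 3. Separate Training Causes the Winner's Curse

### 3.1. Theoretical Analysis

We show that avoiding false promises forces a learner to be *local*: its predictions on a category can barely depend on outcomes outside that category. A local learner that fits simple outcomes must also fit arbitrary ones, which is impossible with $n$ observations. The first lemma makes this last step precise. Let
$$u_k=(1-M^{-k})^n,$$
the probability that a given profile of $k$ covariates is absent from one treatment's sample.

**Lemma 1.** *Let $G$ be one of the maps $G_t$ or an average of several, and let $2\le k\le d$. Suppose that $\|G(A)-A\|_1\le\delta$ whenever $A$ depends only on $X_1$. Suppose also that for each $j\le k$ there is a map $T_j$ such that*

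*(a) on each set $\{X_j=v\}$, the function $T_jA$ depends only on the restriction of $A$ to that set;*

*(b) $\|T_jA-G(A)\|_1\le\kappa$ for every $A$.*

*Then $\kappa\ge(u_k-2\delta)/(4(k-1))$.*

*Proof.* Let $A_j$ be a uniformly random binary function of the first $j$ covariates, and let $e_j=\mathbb E\|G(A_j)-A_j\|_1$. By assumption, $e_1\le\delta$.

The restrictions of $A_j$ and $A_{j-1}$ to $\{X_j=v\}$ have the same distribution, since each is a uniformly random function of the first $j-1$ covariates. Applying (a) and summing over $v$ gives
$$\mathbb E\|T_jA_j-A_j\|_1=\mathbb E\|T_jA_{j-1}-A_{j-1}\|_1.$$
By (b), $e_j\le e_{j-1}+2\kappa$. Hence $e_k\le\delta+2(k-1)\kappa$.

Predictions lie in $[0,1]$ and $A$ is binary, so $|G_t(A)(x)-A(x)|=\mathbb E|f_t(x)-A(x)|$. With probability $u_k$, no training point for treatment $t$ shares its first $k$ covariates with $x$. On this event, $A_k(x)$ is a fair coin independent of $f_t(x)$, and the expected error is $1/2$. Thus $e_k\ge u_k/2$ for each $G_t$. The same bound holds for averages, because the sign of the error is determined by $A(x)$. Combining the two bounds on $e_k$ proves the claim. ∎

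**Theorem 1.** *Let $2\le M\le K-1$ and $2\le k\le d$, and let $X$ be uniform on $[M]^d$. For every $\delta$-calibrated separate learner, there is an instance with binary outcomes in which giving everyone treatment $0$ is optimal, but*
$$\mathbb E\hat J-J_{\max}\ \ge\ \frac{u_k}{8(k-1)}-2\delta.$$
*In particular, if $d>\lceil\log_Mn\rceil$, there is such an instance with*
$$\mathbb E\hat J-J_{\max}\ \ge\ \frac1{16\lceil\log_Mn\rceil}-2\delta.$$
*Both bounds hold for $\hat J_{\rm split}$ after subtracting $\sigma$.*

*Proof.* Fix $A$ and $j$, and let $H_v=\mathbf 1\{X_j=v\}$. Consider the instance
$$Q_0=A,\qquad Q_v=AH_v\quad(v\in[M]),\qquad Q_t=0\quad(t>M).$$
Treatment $v$ is a specialist: it matches treatment $0$ on category $v$ and fails elsewhere. Hence treatment $0$ is optimal, and $J_{\max}=\mathbb E_XA$.

Let $\eta$ be the largest value of $\mathbb E\hat J-J_{\max}$ over these finitely many instances. Define
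$$T_jA=\sum_{v=1}^MH_v\,G_v(AH_v).\tag{2}$$
This map satisfies condition (a) of Lemma 1. By calibration, both $T_jA$ and $G_0(A)$ have mean at least $\mathbb E_XA-\delta$. Using (1) and $\max\{a,b\}=(a+b+|a-b|)/2$, we obtain
$$\mathbb E_XA+\eta\ \ge\ \mathbb E_X\max\{T_jA,G_0(A)\}\ \ge\ \mathbb E_XA-\delta+\tfrac12\|T_jA-G_0(A)\|_1.$$
So condition (b) holds for $G=G_0$ with $\kappa=2(\eta+\delta)$.

If $A$ depends only on $X_1$, then $G_0(A)-A$ has constant sign on each category of $X_1$. Calibration then gives $\|G_0(A)-A\|_1\le\delta$. Lemma 1 yields $\eta+\delta\ge(u_k-2\delta)/(8(k-1))$, which implies the first bound.

For the second bound, take $k=\lceil\log_Mn\rceil+1$, so that $u_k\ge1-nM^{-k}\ge1/2$. The last statement follows from (1). ∎

Capacity constraints do not remove the problem. In the next result, the optimizer maximizes the average of $f_t(X)+\xi_t$ over randomized assignments that respect the capacities, and $\hat J$ is that maximum.

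**Proposition 1.** *Let $K=2M\ge4$ and $2\le k\le d$, let $X$ be uniform on $[M]^d$, and give every treatment capacity $1/K$. For every $\delta$-calibrated separate learner, there is an instance with*
$$\mathbb E\hat J-J_{\max}\ge\frac{u_k}{16(k-1)}-2\delta.$$

*Proof.* Give treatment $v\in[M]$ the outcome $AH_v$, and give each of the other $M$ treatments the outcome $A$. Let $G$ be the average of $G_t$ over the latter treatments. Define $\eta$ as before and $T_j$ by (2). Put $\Delta=T_jA-G(A)$ and $p_v=\Pr(\Delta>0\mid X_j=v)$.

Assign an individual in category $v$ to treatment $v$ with probability $w=(1+\mathbf 1\{\Delta>0\}-p_v)/2$. Otherwise, choose uniformly among the $M$ treatments with outcome $A$. This policy meets the capacities exactly and does not depend on the data. Therefore
$$\mathbb E\hat J\ge\mathbb E_X[G(A)+w\Delta]=\tfrac14\|\Delta\|_1+\sum_v\mathbb E_X\big[H_v\{(1-\alpha_v)G(A)+\alpha_vT_jA\}\big],$$
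where $\alpha_v=3/4-p_v/2\in[0,1]$. By calibration, the sum is at least $\mathbb E_XA-\delta$. Lemma 1 now applies with $\kappa=4(\eta+\delta)$. ∎

With two treatments, calibration can be dropped if we measure improvement over random assignment. The promised and best possible improvements are
$$\hat I=\hat J-\tfrac12\mathbb E_X(f_0+f_1),\qquad I_{\max}=\tfrac12\|Q_1-Q_0\|_1.$$

**Theorem 2.** *Let $K=2$, and let $X$ be uniform on $[2]^d$ with $d>\lceil\log_2n\rceil$. Suppose that a separate learner satisfies $\|G_t(H)-H\|_1\le\delta$ for both $t$ and every binary function $H$ of a single covariate. Then there is an instance with binary outcomes in which*
$$\mathbb E\hat I-I_{\max}\ \ge\ \frac1{80\lceil\log_2n\rceil}-\delta.$$
*With sample splitting, the bound holds after subtracting $\sigma$.*

*Proof.* Let $\eta$ be the largest value of $\mathbb E\hat I-I_{\max}$ over binary functions $Q_0=A$ and $Q_1=B$. By (1),
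$$\|G_0(A)-G_1(B)\|_1\le\|A-B\|_1+2\eta.\tag{3}$$
Put $\mu=2\eta+\delta$. Comparing each treatment with a single-covariate outcome $H$ under the other gives
$$\|G_t(A)-H\|_1\le\|A-H\|_1+\mu.\tag{4}$$
The choices $H=0$ and $H=1$ show that $|\mathbb E_X[G_t(A)-A]|\le\mu$.

Fix $j$, and let $H_v=\mathbf 1\{X_j=v\}$, $g=G_0(A)$, and $b_v=G_1(AH_v)$. We have
$$\|b_v-H_v\|_1=\mathbb E_X[H_v-b_v]+2\mathbb E_X[(1-H_v)b_v].$$
By (4), the left side is at most $\mathbb E_X[H_v-AH_v]+\mu$. Since $\mathbb E_Xb_v\le\mathbb E_X[AH_v]+\mu$, it follows that $\mathbb E_X[(1-H_v)b_v]\le\mu$. Now (3) gives
$$\mathbb E_X[H_v|g-b_v|]\le\|g-b_v\|_1-\mathbb E_X[(1-H_v)(g-b_v)]\le\mathbb E_X[(1-H_v)(A-g)]+2\eta+\mu.$$

Sum over $v=1,2$, and set $T_jA=H_1b_1+H_2b_2$. Then
$$\|T_jA-G_0(A)\|_1\le4\eta+3\mu=10\eta+3\delta.$$
Lemma 1 with $k=\lceil\log_2n\rceil+1$ proves the bound. The estimated value of random assignment has the same expectation under $f$ and $f'$, so (1) gives the sample-split statement. ∎

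### 3.2. Contextualizing Our Result

These results bear on the four justifications as follows.

- **J1.** Calibration, in the sense of Definition 2, is the hypothesis of Theorem 1. Stability strengthens its sample-split bound. The learner may be as accurate as the data allow, although we do not claim that its fit is nearly perfect on the hard instance.
- **J2.** Treatments are randomized and perfectly balanced.
- **J3.** The covariate space is finite, so the model family may contain every function on it.
- **J4.** Sample splitting removes at most $\sigma$ from the expected promise.

In Theorem 1, the promise exceeds the value of *every* policy, and the true gain available over the status quo is zero.

### 3.3. Connection to Practice

The simulation of Bastani et al. (2026) has 43 locations and 33,000 training observations, or about 767 per location. Consider a balanced trial of this size with two covariates of 42 categories each. Theorem 1 with $k=2$ gives a worst-case false promise of more than 8 percentage points, less $2\delta$. With four such covariates and a million observations *per location*, it still gives more than 3 points, less $2\delta$.

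For comparison, let $\pi_t(x)$ be the probability that a policy assigns treatment $t$. On an independent trial of the same size, the IPW estimate
$$\tfrac12+\sum_t\frac1n\sum_{i=1}^n\pi_t(X_{ti})\big(Y_{ti}-\tfrac12\big)$$
is unbiased, with variance at most $\sum_t\mathbb E_X\pi_t^2/(4n)\le1/(4n)$. In the two examples, its standard error is at most about 1.8 points and 0.05 points, respectively.

These are worst-case statements about an evaluation method. They do not imply that any deployed policy is ineffective. Indeed, Bansak et al. (2026) find positive employment effects in a randomized trial.

## 4. Averaging over Model Sizes Attains the Optimal Rate

### 4.1. Theoretical Analysis

The inequality $e_j-e_{j-1}\le2\kappa$ in Lemma 1 suggests a design. A learner with a small winner's curse must lose accuracy gradually as outcomes become more complex. We achieve this by averaging over model sizes.

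A *program* is a finite list of instructions. Each instruction returns a real constant, a coordinate of $x$, or one of $a+b$, $ab$, and $\mathbf 1\{a>b\}$ for two earlier results $a,b$. The *size* $|h|$ of a scalar- or vector-valued function is the length of the shortest program whose results include all of its coordinates. Linear models, tree ensembles, and ReLU networks are programs of size proportional to their numbers of nodes and weights.

Set
$$L=\lfloor\tfrac1{10}\log_4n\rfloor,\qquad\lambda_j=n^{-1/10}4^{-j},\qquad\varepsilon=n^{-1/5},\qquad a_j=\Big(\frac{L+1-j}{L}\Big)^3.$$
Note that $\lambda_j\ge\varepsilon$ for $j\le L$. The weights $\omega_j=a_j-a_{j+1}$, for $1\le j\le L$, are positive, sum to one, and are at most $3/L$.

For each treatment $t$, the *size-averaged learner* proceeds as follows.

1. For $j=1,\dots,L$, it chooses a $[0,1]$-valued program $g_{j,t}$ that minimizes, to within $\varepsilon/2$,
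$$\frac1n\sum_{i=1}^n(Y_{ti}-g(X_{ti}))^2+\lambda_j|g|.$$
2. It returns $f_t=\sum_j\omega_jg_{j,t}$.

The jitters $\xi_t$ are independent and uniform on $[-1/(2L),1/(2L)]$.

**Theorem 3.** *For each $K$ there are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$, all $d\le n$, every covariate distribution, and all outcome distributions on $[0,1]$. With probability at least $1-2/n$, the size-averaged learner has these properties.*

- ***Accuracy.*** *For every $t$ and every $[0,1]$-valued program $g$,*
$$\|f_t-Q_t\|^2\le\|g-Q_t\|^2+n^{-1/10}|g|.$$
- ***Calibration.*** *For every $t$ and every square-integrable program $h$,*
$$|\langle f_t-Q_t,h\rangle|\le Cn^{-1/20}\|h\|\sqrt{|h|}.$$
- ***Stability.*** *An independent run $f'$ satisfies $\|f-f'\|\le C/\log n$.*
- ***Winner's curse.*** *Simultaneously for all prices $\theta\in\mathbb R^K$,*
$$\max\{\hat J,\hat J_{\rm split}\}\le J^*+\frac C{\log n}.$$

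The proof is in the Appendix. Together with Section 3, it identifies the minimax rate.

**Corollary 1.** *Fix $K\ge2$. Let $X$ be uniform on $[2]^d$ with $\lceil\log_2n\rceil<d\le n$, and let $n^{-1/21}\le\delta\le1/(400\log_2n)$. As $n\to\infty$,*
$$\inf\ \sup\ \mathbb E[\hat J-J^*]=\Theta\Big(\frac1{\log n}\Big).$$
*The infimum is over $\delta$-calibrated separate learners, with or without jitter, and the supremum is over outcome distributions on $[0,1]$. The same rate holds for $\mathbb E[\hat J_{\rm split}-J^*]+\sigma$.*

*Proof.* For $K\ge3$, the lower bound is Theorem 1 with $M=2$. For $K=2$, calibration implies the hypothesis of Theorem 2. It also implies $\mathbb E\hat J-J_{\max}\ge\mathbb E\hat I-I_{\max}-\delta$. The sample-split lower bound follows from (1).

For the upper bound, apply Theorem 3. Its exceptional event changes each expectation by $O(1/n)$. Taking $h=\mathbf 1\{X_j=v\}$ shows that the learner is $O(n^{-1/20})$-calibrated. Finally, $\sigma\le\mathbb E\|f-f'\|+1/(2L)=O(1/\log n)$. ∎

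### 4.2. Contextualizing Our Result

Theorem 3 makes $\hat J-C/\log n$ a valid lower confidence bound without J3 or J4. The prices may depend on the data. By linear programming duality, the optimal assignment under capacity constraints is induced by some price vector, and the jitter makes ties have probability zero. The guarantee therefore covers every feasible set of capacities at once. By the calibration property with $h=1$, it also covers promised improvements over any policy that ignores covariates.

The proof rests on two effects. First, averaging shrinks complex patterns more than simple ones, and this acts conservatively on any policy that maximizes the predictions. Second, the errors caused by separate training occur at different model sizes and are almost orthogonal. An average of $L$ such errors, with bounded total squared norm, has norm $O(1/L)$.

### 4.3. Connection to Practice

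The size-averaged learner shows that the lower bound is tight. It is not a practical proposal. A more useful lesson comes from letting the models share computation.

Let the *joint learner* choose one $[0,1]^K$-valued program $f$ that minimizes, to within $\varepsilon/2$, the sum of the $K$ empirical mean squared errors plus $\varepsilon|f|$. It uses no jitter and breaks ties by treatment index.

**Proposition 2.** *Under the conditions of Theorem 3, with probability at least $1-1/n$, the joint learner has the calibration property of that theorem and satisfies $|\hat J-J^*|\le Cn^{-1/10}$ for all prices.*

A joint model can cheaply compute its own recommendation and correct any bias on the individuals it selects. Theorems 1 and 2 show that separate models cannot reproduce this correction in the worst case, however they are fitted.

## 5. Discussion and Broader Implications

The examples of Bastani et al. (2026) reflect a limit on a whole class of pipelines. With separately trained, calibrated models and enough covariates, no choice of algorithm makes the worst-case winner's curse decay faster than $1/\log n$. For fixed $K$, that rate is attainable. Faster guarantees require leaving this class, for example by coupling the models during training or by checking the selected policy against observed outcomes.

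Three questions remain open. Our upper bound does not match the factor $\log K$ in the lower bound. We do not know whether an efficient algorithm, or one without jitter, attains the optimal rate. Finally, our sample-split lower bounds are informative only for stable models, and deliberately unstable ones may behave differently.

## Appendix: Proofs for Section 4

### A.1. Preliminaries

Throughout, $n$ is sufficiently large, and $C$ denotes a constant that depends only on $K$ and may change between lines. We use three published results.

- **Goldberg and Jerrum (1995).** Suppose that a family of sets has $q$ real parameters, and that membership can be decided with $s$ arithmetic operations and comparisons. Then its VC dimension is $O(qs)$.
- **Vapnik and Chervonenkis (1971).** For a family of VC dimension $V\ge1$, with probability at least $1-\beta$, all empirical frequencies are within $O\big(\sqrt{(V\log n+\log(1/\beta))/n}\big)$ of their probabilities.
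- **Baillon and Haddad (1977).** If the gradient $\psi$ of a convex function on $\mathbb R^K$ is $\Lambda$-Lipschitz, then $(\psi(y)-\psi(y'))^\top(y-y')\ge\Lambda^{-1}\|\psi(y)-\psi(y')\|_2^2$.

Write $Q=(Q_t)_t$, $g_j=(g_{j,t})_t$, and $r_j=Q-g_j$. For a square-integrable $v:\mathbb R^d\to\mathbb R^K$, define the seminorm
$$[v]=\sup_h\frac{|\langle v,h\rangle|}{\|h\|\sqrt{|h|}},$$
where $h$ ranges over $\mathbb R^K$-valued programs with $0<\|h\|<\infty$. It measures how strongly $v$ correlates with small programs. Let $\operatorname{clip}$ denote truncation to $[0,1]$, which costs $O(1)$ instructions per coordinate.

### A.2. Properties of the Fitted Models

**Lemma 2.** *With probability at least $1-1/n$, for every $t$, every $j\le L$, and every $[0,1]$-valued program $g$,*
$$\|Q_t-g_{j,t}\|^2+\lambda_j|g_{j,t}|\le\|Q_t-g\|^2+\lambda_j|g|+\varepsilon.\tag{5}$$
*On the same event, the joint learner satisfies, for every $[0,1]^K$-valued program $g$,*
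$$\|Q-f\|^2+\varepsilon|f|\le\|Q-g\|^2+\varepsilon|g|+\varepsilon.\tag{6}$$

*Proof.* Let $S=\lceil n^{1/4}\rceil$. Ignoring the values of constants, there are at most $S(1+d+3S^2)^S$ scalar programs of length $S$, and shorter programs can be padded.

Fix one such structure. The sets $\{(x,y):(y-g(x))^2>u\}$ have at most $S+1$ real parameters, including $u$. Membership takes $O(S)$ operations, so their VC dimension is $O(S^2)$.

Apply the VC inequality, take a union bound over structures and treatments, and integrate over $u\in[0,1]$. With probability at least $1-1/n$, every $[0,1]$-valued program of size at most $S$ has empirical and population squared errors that differ by at most
$$Cn^{-1/4}\sqrt{\log n}\le\varepsilon/(4K).$$

Comparison with a constant shows that each fitted program has size at most $(K+2)/\varepsilon\le S$. The population squared error of $g$ equals $\|Q_t-g\|^2$ plus a term that does not depend on $g$. Hence (5) and (6) hold when $|g|\le S$.

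If $|g|>S$, its penalty is at least $n^{1/20}$. This exceeds the penalized error of a constant, so the inequalities hold in that case too. ∎

We work on this event from now on.

**Lemma 3.** *(a) $[r_j]\le C\sqrt{\lambda_j}$ for every $j\le L$. (b) $\sum_{j\le L}\lambda_j|g_j|\le C$.*

*Proof.* (a) Apply (5) with $g=\operatorname{clip}(g_{j,t}+\alpha h_t)$. Clipping cannot increase the distance to $Q_t$, and $|g|\le|g_{j,t}|+|h|+C$. Optimizing over $\alpha$ gives
$$\langle r_{j,t},h_t\rangle^2\le\big(\lambda_j(|h|+C)+\varepsilon\big)\|h_t\|^2\le C\lambda_j|h|\,\|h_t\|^2.$$
Take square roots and sum over $t$.

(b) Fix $t$, and let $V_j=\inf_g\{\|Q_t-g\|^2+\lambda_j|g|\}$ over $[0,1]$-valued programs. Use $g_{j,t}$ as a candidate at level $j+1$. By (5),
$$V_{j+1}\le V_j+\varepsilon-\tfrac34\lambda_j|g_{j,t}|.$$
Sum over $j$, using $V_1\le2$, $V_{L+1}\ge0$, and $L\varepsilon\le1$. Then sum over $t$, using $|g_j|\le\sum_t|g_{j,t}|$. ∎

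The next lemma shows that errors at different sizes are almost orthogonal.

**Lemma 4.** *Suppose that square-integrable programs $z_j$ satisfy $[z_j]\le C\sqrt{\lambda_j}$ and $\sum_j\lambda_j|z_j|\le C$. Then, for all real $\alpha_j$,*
$$\Big\|\sum_j\alpha_jz_j\Big\|\le C\max_j|\alpha_j|.$$

*Proof.* Testing $z_i$ against itself gives $\|z_i\|\le C\sqrt{\lambda_i|z_i|}$. For $j\ge i$, testing $z_j$ against $z_i$ then gives
$$|\langle z_j,z_i\rangle|\le C\sqrt{\lambda_j|z_i|}\,\|z_i\|\le C2^{-(j-i)}\lambda_i|z_i|.$$
Hence $\sum_{i,j}|\langle z_i,z_j\rangle|\le C$. Expanding the squared norm proves the claim. ∎

### A.3. The Policy and Its Approximations

Fix prices $\theta$. For $y\in\mathbb R^K$, let $\psi_t(y)$ be the probability that $t$ maximizes $y_t+\xi_t-\theta_t$. The learned policy is $\psi(f)$. All constants below are independent of $\theta$.

We need two properties of $\psi$. First,
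$$\psi_t(y)=\int_0^1\prod_{s\ne t}\operatorname{clip}\big(w+L(y_t-\theta_t-y_s+\theta_s)\big)\,dw.$$
This is a fixed piecewise polynomial function of $L(y-\theta)$. Its pieces are determined by the ordering of the breakpoints of the integrand and the endpoints $0$ and $1$. Thus $\psi(y)$ can be computed from $y$ with at most $C$ instructions.

Second, $\psi$ is the gradient of the convex function $y\mapsto\mathbb E\max_t(y_t+\xi_t-\theta_t)$. The laws of $y+\xi$ and $y'+\xi$ have total variation distance at most $L\sum_t|y_t-y'_t|$. Hence $\psi$ is $2\sqrt KL$-Lipschitz. Applying the Baillon–Haddad theorem pointwise gives, for square-integrable functions $g$ and $g'$,
$$\langle\psi(g)-\psi(g'),g-g'\rangle\ge\frac{\|\psi(g)-\psi(g')\|^2}{2\sqrt KL}.\tag{7}$$

For $j<L$, define the average stopped at level $j$ and its rescaled remainder:
$$f^j=\sum_{i<j}\omega_ig_i+a_jg_j,\qquad v_j=\frac{f-f^j}{a_{j+1}}=\sum_{i>j}\frac{\omega_i}{a_{j+1}}(r_j-r_i).$$
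The weights in the last sum add to one, and $|f^j|\le C\sum_{i\le j}|g_i|$. Lemma 3 and the geometric decay of $\lambda_j$ therefore give
$$[v_j]\le C\sqrt{\lambda_j},\qquad\sum_{j<L}\lambda_j|f^j|\le C.\tag{8}$$

We now correct $f^j$ so that its remainder is nearly orthogonal to its own policy. The correction uses all treatments together, but it appears only in the analysis.

**Lemma 5.** *There are square-integrable programs $z_1,\dots,z_{L-1}$ such that, with $y_j=f^j+a_{j+1}z_j$,*
$$|(f^j,z_j)|\le2|f^j|+4,\qquad[z_j]\le C\sqrt{\lambda_j},\qquad|\langle\psi(y_j),v_j-z_j\rangle|\le C\sqrt{\lambda_j}.$$

*Proof.* By (8), we can choose a constant $B\ge1$ with $[v_j]^2\le B\lambda_j/2$ for all $j$. Let $z_j$ minimize, to within $\lambda_j$,
$$\|v_j-z\|^2+B\lambda_j|(f^j,z)|.$$
Comparison with $z=0$ gives
$$B\lambda_j|(f^j,z_j)|\le2\langle v_j,z_j\rangle-\|z_j\|^2+B\lambda_j(|f^j|+2).$$
Moreover,
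$$2\langle v_j,z_j\rangle-\|z_j\|^2\le[v_j]^2|z_j|\le\tfrac12B\lambda_j|(f^j,z_j)|.$$
These two inequalities prove the size bound.

Next, suppose that $h$ can be computed by appending $m$ instructions to a shortest program for $(f^j,z_j)$. Compare $z_j$ with $z_j+\alpha h$ and optimize over $\alpha$. This gives
$$\langle v_j-z_j,h\rangle^2\le C\lambda_j(m+1)\|h\|^2.$$
Any program $h$ qualifies with $m=|h|$. Hence $[v_j-z_j]\le C\sqrt{\lambda_j}$, and the second claim follows from (8).

For the third claim, take $h=\psi(y_j)$, which has $m\le C$ and $\|h\|\le1$. ∎

### A.4. Proof of Theorem 3

Assume that the event of Lemma 2 holds for both datasets. This has probability at least $1-2/n$.

**Accuracy and calibration.** Average (5) with weights $\omega_j$, and use convexity of the squared norm. Since $\lambda_j|g|+\varepsilon\le n^{-1/10}|g|$, the accuracy bound follows. Lemma 3(a) gives
$$[Q-f]\le\sum_j\omega_j[r_j]\le Cn^{-1/20},$$
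which implies the calibration bound.

**Stability.** By Lemma 3, the differences $g_j-g'_j=r'_j-r_j$ satisfy the hypotheses of Lemma 4. Therefore
$$\|f-f'\|=\Big\|\sum_j\omega_j(g_j-g'_j)\Big\|\le C/L.$$

**Winner's curse.** We have
$$J^*=\langle\psi(f),Q\rangle,\qquad\hat J\le\langle\psi(f),f\rangle+\frac1{2L},\qquad\hat J_{\rm split}\le\langle\psi(f),f\rangle+\|f-f'\|.$$
It therefore suffices to prove
$$\langle\psi(f),Q-f\rangle\ge-C/L.\tag{9}$$

*Step 1: Decomposing the residual.* Define
$$b_j=\frac1{a_{j+1}}-\frac1{a_j}\quad(j<L),\qquad c_j=1-\frac{a_{j+1}}{a_j}\quad(j\le L),\qquad c_0=0.$$
Then $c_j=b_ja_{j+1}$ for $1\le j<L$, and $c_j$ increases to $c_L=1$.

We have $f-f^j=\sum_{i>j}a_i(g_i-g_{i-1})$ and $\sum_{j<i}b_j=1/a_i-1$. Consequently,
$$\sum_{j<L}b_j(f-f^j)=\sum_{i=2}^L(1-a_i)(g_i-g_{i-1})=g_L-f.$$
Take $z_j$ and $y_j$ from Lemma 5, and set $z_L=r_L$. Then
$$Q-f=\sum_{j<L}b_j(f-y_j)+\sum_{j\le L}c_jz_j.\tag{10}$$

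*Step 2: The first sum is conservative.* Let $D_j=\|\psi(f)-\psi(y_j)\|$. Since $f-y_j=a_{j+1}(v_j-z_j)$,
$$b_j\langle\psi(f),f-y_j\rangle=b_j\langle\psi(f)-\psi(y_j),f-y_j\rangle+c_j\langle\psi(y_j),v_j-z_j\rangle.$$
Apply (7) to the first term and Lemma 5 to the second. Summing over $j$ gives
$$\Big\langle\psi(f),\sum_{j<L}b_j(f-y_j)\Big\rangle\ge\sum_{j<L}\frac{b_jD_j^2}{2\sqrt KL}-Cn^{-1/20}.\tag{11}$$

*Step 3: Bounding the second sum.* Let $Z_i=\sum_{j=i}^Lz_j$. By (8) and Lemma 5, Lemma 4 applies to $z_1,\dots,z_{L-1}$. Also, $\|z_L\|\le\sqrt K$ and $[z_L]\le C\sqrt{\lambda_L}$. Hence
$$\|Z_i\|\le C,\qquad[Z_i]\le C\sqrt{\lambda_i},\qquad\sum_{j\le L}c_jz_j=\sum_{i\le L}(c_i-c_{i-1})Z_i.$$

Put $\ell=\lceil\log_2L\rceil$. In the last sum, the terms with $i\le\ell$ have total norm at most $Cc_\ell\le C/L$.

For $i>\ell$, replace $\psi(f)$ by the smaller program $\psi(y_{i-\ell})$. By (8) and Lemma 5, its size is at most $C/\lambda_{i-\ell}$. Thus
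$$|\langle\psi(f),Z_i\rangle|\le CD_{i-\ell}+C\sqrt{\lambda_i/\lambda_{i-\ell}}\le CD_{i-\ell}+C/L.$$
The increments $c_i-c_{i-1}$ are nonnegative and sum to one. Therefore
$$\Big\langle\psi(f),\sum_{j\le L}c_jz_j\Big\rangle\ge-\frac CL-C\sum_{i>\ell}(c_i-c_{i-1})D_{i-\ell}.\tag{12}$$

*Step 4: Combining the bounds.* Add (11) and (12), and minimize the resulting quadratic in each $D_{i-\ell}$. By (10), and since $n^{-1/20}\le C/L$,
$$\langle\psi(f),Q-f\rangle\ge-\frac CL-CL\sum_{i>\ell}\frac{(c_i-c_{i-1})^2}{b_{i-\ell}}.$$
Write $k=L+1-i$. Then $c_i=1-(1-1/k)^3$, so
$$c_i-c_{i-1}\le\frac3{k^2},\qquad b_{i-\ell}=L^3\big((k+\ell-1)^{-3}-(k+\ell)^{-3}\big)\ge\frac{3L^3}{(k+\ell)^4}.$$
It follows that
$$L\sum_{i>\ell}\frac{(c_i-c_{i-1})^2}{b_{i-\ell}}\le\frac3{L^2}\sum_{k=1}^L\Big(1+\frac\ell k\Big)^4\le\frac{C(L+\ell^4)}{L^2}\le\frac CL.$$
This proves (9). The event of Lemma 2 and all constants are independent of $\theta$, so the bound holds for all prices simultaneously. Since $L$ is of order $\log n$, the theorem follows. ∎

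### A.5. Proof of Proposition 2

Let $\pi(x)$ be the indicator vector of the treatment chosen by the joint learner. It can be computed by appending at most $C$ instructions to a shortest program for $f$, and $\|\pi\|=1$. Apply (6) with $g=\operatorname{clip}(f+\alpha\pi)$, and optimize over $\alpha$. This gives
$$(\hat J-J^*)^2=\langle Q-f,\pi\rangle^2\le C\varepsilon=Cn^{-1/5}.$$
Using an arbitrary program $h$ in place of $\pi$ gives $[Q-f]\le C\sqrt\varepsilon$, as in Lemma 3(a). This implies the calibration property. ∎
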